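\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PTN}{\mathrm{P}_{\mathrm{TN}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\begin{document}
\title{A Sharp Saturation Threshold for Two-Dimensional Line Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saturation is a standard reason for modelling the samples of a line spectrum as corrupted by spiky noise. The recovery guarantees, however, take the spikes to be independent of the signal, whereas saturation hits exactly the largest samples. We determine when total variation minimization with an $\ell_1$ penalty undoes saturation without being told which samples are affected. For $r$ separated sources with random phases, recovery is exact if the linear region of the device carries more than half of the $\ell_1$ mass of the samples, and it fails for every regularization parameter if that region carries less than half. Without cut-off, the transition occurs when $30.6\%$ of the samples saturate. The frequencies may be deterministic and off the grid. For bounded amplitude spread, it suffices that no resolution cell contain more than $cr/\log r$ of their sums and differences, and this order is optimal. For random frequencies, order $n^2/\log n$ sources are recovered from $n\times n$ samples.
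\end{abstract}

\begin{IEEEkeywords}
Line spectral estimation, saturation, signal-dependent outliers, intermodulation, total variation norm, dual certificate.
\end{IEEEkeywords}

\section{Introduction}
Two-dimensional line spectral estimation (LSE) asks for the frequencies and amplitudes of $r$ complex sinusoids from $N=n^2$ samples of their sum. It arises in radar, sonar and channel estimation. The receivers in these systems are linear only between a cut-off level and a saturation level, so some samples are lost and others are distorted.

Cand\`es and Fernandez-Granda \cite{CF} showed that total variation (TV) minimization recovers separated frequencies from clean samples, and \cite{Tang} allowed samples to be missing at random. To handle outliers, \cite{FG} added an $\ell_1$ penalty. Valiulahi, Haddadi and Amini \cite{VHA} carried this program to two dimensions, with cut-off and saturation as their motivation. Both works allow order $N/\log^2N$ sources and outliers, and both analyses draw the positions and phases of the outliers independently of the signal. The matrix completion method of \cite{CC} tolerates a constant fraction of randomly placed outliers for about $\sqrt N$ sources.

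Saturation is outside these models, because it determines both the positions and the phases of the errors from the signal. This obstacle was pointed out in \cite{WW}, which studies the declipping of sinusoids experimentally. Deterministic guarantees \cite{Studer} do cover clipping for frequencies on a grid, but they allow only $O(N/r)$ corrupted samples. Guarantees for heavy saturation are available when the measurement vectors are independent and Gaussian or spherical \cite{FN,AFRT}. Consecutive samples of a line spectrum have no such independence.

In this paper we ask whether the program of \cite{VHA} removes the noise that motivated it. We show that it does so up to an explicit saturation level, and no further. A constant fraction of the samples may be corrupted, and the number of sources may be of order $N/\log N$. Two features have no counterpart for independent outliers. First, separation is not enough, and the additive structure of the frequencies matters. Second, the weight $\lambda=1/n$ of \cite{VHA} fails on long records, while a weight of order $\sqrt r/N$ succeeds.

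Several ingredients come from earlier work. Half of the $\ell_1$ mass is also the critical quantity in $\ell_1$ decoding with Gaussian matrices \cite{DMT}. The removal of the linear part of a nonlinearity goes back to Bussgang \cite{Bus}. We correct the certificate iteratively, as in the golfing scheme \cite{Gross}, and apply the Poincar\'e inequality twice, in the spirit of \cite{Chat}. Golfing normally needs fresh independent samples at each step, and none exist here. Instead, we show that the residual contracts as a Lipschitz function of the phases.

Section \ref{sec:form} describes the device, and Section \ref{sec:main} states the results. Recovery is treated in Section \ref{sec:cert} and failure in Section \ref{sec:fail}. The technical proofs follow the conclusion in Section \ref{sec:con}.

\textbf{Notation.} $J$ is an $n\times n$ square of integer points. Arrays in $\C^J$ are multiplied entrywise and are identified with multiplication operators. We put $\ip uv=N^{-1}\sum_ku_k\bar v_k$, and $\|\cdot\|$ is the associated norm or operator norm. The norm $\|Z\|_1=\sum_k|Z_k|$ is not normalized. For $f\in\mathbb T^2$, let $e_f=(e^{\jj2\pi f^Tk})_{k\in J}$ and $\wh y(f)=\ip y{e_f}$. The symbol $|\cdot|$ is the Euclidean norm, except on $\mathbb T^2$, where it is the wrap-around $\ell_\infty$ distance to $0$. We identify $\C$ with $\R^2$ when differentiating, and $\nabla$ is the gradient or Jacobian. $G$ is a circular complex Gaussian variable with $\E|G|^2=1$. We write $A\lesssim B$ for $A\le CB$. The positive constants $c,C$ may change between lines and never depend on $n$, $r$ or the signal.

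\section{Problem Formulation}\label{sec:form}
Let $T=\{f_1,\dots,f_r\}\subset\mathbb T^2$ with $r\ge2$, and let
\begin{equation}
\mu=\sum_{i=1}^rd_i\delta_{f_i},\qquad X=\F\mu=\sum_{i=1}^rd_ie_{f_i}.
\end{equation}
The magnitudes $|d_i|>0$ are fixed. The phases $z_i=d_i/|d_i|$ are independent and uniform on the unit circle. Translating $J$ preserves this model, so we centre $J$ at the origin up to half a sample. The signal level and the amplitude spread are
\begin{equation}
\sigma=\Big(\sum_i|d_i|^2\Big)^{1/2},\qquad K=\frac{\sqrt r}{\sigma}\max_i|d_i|\ge1 .
\end{equation}

The device has a cut-off level $a\sigma$ and a saturation level $b\sigma$, where $0\le a<b<\infty$. Samples with $|X_k|<a\sigma$ are lost. On the set $J_a$ of the remaining indices we observe
\begin{equation}
Y_k=X_k+Z_k=\begin{cases}X_k,&|X_k|\le b\sigma,\\ \gamma_kX_k,&|X_k|>b\sigma.\end{cases}
\end{equation}
The real gains $\gamma_k<1$ are arbitrary and may depend on the whole signal. A hard limiter has $\gamma_k=b\sigma/|X_k|$. The estimator knows neither the gains nor the saturated positions, and for general gains these positions cannot be read off from $|Y_k|$.

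\section{Total Variation Minimization Under Saturation}\label{sec:main}
We need two measures of the geometry of $T$.
\begin{defn}
The minimum separation is $\Delta(T)=\min_{i\ne l}|f_i-f_l|$. The \emph{intermodulation number} $\nu(T)$ is the largest number of entries of the list
\[
f_i+f_l\quad(1\le i,l\le r),\qquad f_i-f_l\quad(1\le i,l\le r,\ i\ne l)
\]
that lie in one square of side $1/n$. We put $\kappa=(\nu(T)+\log r)/r$.
\end{defn}

The program of \cite{FG,VHA}, applied to the available samples, is
\[
\PTN:\quad\min_{\tilde\mu,\tilde Z}\ \|\tilde\mu\|_\TV+\lambda\|\tilde Z\|_1\quad\text{subject to}\quad Y_k=(\F\tilde\mu)_k+\tilde Z_k,\quad k\in J_a .
\]
Its behaviour is decided by the sign of
\begin{equation}
m(a,b)=\E\big[|G|;\,a\le|G|\le b\big]-\E\big[|G|;\,|G|>b\big].
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds whenever $\Delta(T)\ge C_0/n$. The constants $c,C$ depend only on $a,b$.

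(i) If $m(a,b)>0$ and
\begin{equation}\label{eq:cond}
\lambda=\Lambda\frac{\sqrt r}{N},\qquad C\le\Lambda\le\frac{c}{K^4\sqrt{\kappa\log r}},
\end{equation}
then with probability at least $1-r^{-2}$, for all choices of the gains, $(\mu,Z)$ is the unique solution of $\PTN$.

(ii) If $m(a,b)<0$ and $r\ge CK^2$, then with probability at least $1-e^{-cr/K^2}$, $(\mu,Z)$ is not a solution for any $\lambda>0$.
\end{thm}

For $a=0$, the critical level $b_*$ solves $\int_0^{b_*^2}\sqrt t\,e^{-t}dt=\sqrt\pi/4$. The corresponding fraction of saturated samples is $\mathbb P(|G|>b_*)=e^{-b_*^2}$. Numerically,
\[
b_*\approx1.088,\qquad e^{-b_*^2}\approx0.306 .
\]

For bounded $K$ and large $r$, the range (\ref{eq:cond}) is nonempty as soon as $\nu(T)\le c'r/\log r$ for a small constant $c'$. Typical frequency sets satisfy this.

\begin{cor}[Proof in Section \ref{pf:cor}]\label{cor}
Let $m(a,b)>0$. Independently of the phases, draw each $f_i$ uniformly among the points at distance at least $C_0/n$ from its predecessors. If
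\[
K^8\Big(\frac{r\log r}{N}+\frac{\log^2r}{r}\Big)\le c,
\]
then $\PTN$ with $\lambda=C\sqrt r/N$ has the unique solution $(\mu,Z)$ with probability at least $1-2r^{-2}$.
\end{cor}

For bounded $K$ this covers all $r$ from a large constant up to order $N/\log N$. The next result shows that the condition on $\nu(T)$ has the optimal order, and that $\lambda$ must be bounded above.

\begin{thm}\label{thm:sharp}
Fix any $0\le a<b<\infty$.

(i) For all large $r$ and all $n\ge n_0(r)$, there is a set $T$ with $\Delta(T)\ge C_0/n$ and $\nu(T)\le Cr/\log r$ with the following property. For equal magnitudes, with probability at least $1-r^{-c}$, $(\mu,Z)$ is not a solution for any $\lambda>0$.

(ii) There is an integer $\ell=\ell(b)$ with the following property. If $\Delta(T)\ge C_0/n$ and $r\ge CK^2$, then with probability at least $1-e^{-cr/K^2}$, $(\mu,Z)$ is not a solution for any $\lambda\ge Cr^{\ell+1/2}/N$. In particular, $\lambda=1/n$ fails once $n\ge Cr^{\ell+1/2}$.
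\end{thm}

The problem is scale invariant, so we take $\sigma=1$ from now on.

\section{Construction of the Dual Certificate}\label{sec:cert}
On a saturated sample, the dual variable must equal $\lambda\,\mathrm{sgn}(Z_k)=-\lambda X_k/|X_k|$. These values add up coherently at the frequencies in $T$. We cancel them by values of the opposite sign in the linear region, using a function $\psi(X_k)$ that has no linear part. The following proposition turns such a function into an exact certificate.

\begin{prop}[Proof in Section \ref{pf:prop}]\label{prop}
Let $\psi:\C\to\C$ be odd and smooth, with bounded derivatives of every order and $\E\nabla\psi(G)=0$. Let $O=-O$ be a nonempty open subset of $\C$. Assume $\Delta(T)\ge C_0/n$ and (\ref{eq:cond}), with suitable constants depending on $\psi$ and $O$. Then, with probability at least $1-r^{-2}$, there is $\Theta\in\C^J$ such that $Q=\F^*\Theta=N\wh\Theta$ and $\Theta$ satisfy
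\begin{align}
&Q(f_i)=z_i\quad(1\le i\le r),&&|Q(f)|<1\quad(f\notin T),\label{eq:Q}\\
&\Theta_k=\lambda\psi(X_k)\quad(X_k\notin O),&&|\Theta_k-\lambda\psi(X_k)|\le\lambda/2\quad(X_k\in O).\label{eq:Theta}
\end{align}
On the same event, the restrictions of $e_{f_1},\dots,e_{f_r}$ to $\{k:X_k\in O\}$ are linearly independent.
\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(i)]
Consider smooth functions $\vartheta:[0,\infty)\to[-1,1]$ that vanish on $[0,a+\delta]$ and equal $-1$ on $[b,\infty)$. The mean $\E[\vartheta(|G|)|G|]$ is negative if $\vartheta\le0$. Since $m(a,b)>0$, it is positive if $\delta$ is small and $\vartheta=1$ on $[a+2\delta,b-\delta]$. A convex combination of these two choices makes it zero. For this $\vartheta$, put
\[
\psi(x)=\vartheta(|x|)\,x/|x|,\qquad O=\{a<|x|<a+\delta\}.
\]
Gaussian integration by parts gives $\E\nabla\psi(G)=2\E[\psi(G)G^T]=\E[\vartheta(|G|)|G|]\,I=0$.

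Take $\Theta$ from Proposition \ref{prop}. It vanishes outside $J_a$ and equals $\lambda\,\mathrm{sgn}(Z_k)$ on the support of $Z$. Its modulus is at most $\lambda$ everywhere, and at most $\lambda/2$ where $X_k\in O$. Hence every feasible pair obeys
\[
\|\tilde\mu\|_\TV+\lambda\|\tilde Z\|_1\ge\mathrm{Re}\int\bar Q\,d\tilde\mu+\mathrm{Re}\sum_{k\in J_a}\bar\Theta_k\tilde Z_k=\mathrm{Re}\sum_{k\in J_a}\bar\Theta_kY_k=\|\mu\|_\TV+\lambda\|Z\|_1 .
\]
Equality forces $\tilde\mu$ to be supported on $T$, and $\tilde Z_k=0$ whenever $X_k\in O$. Then $\F(\tilde\mu-\mu)$ vanishes at these indices, and linear independence gives $\tilde\mu=\mu$.
\end{IEEEproof}

The threshold is the price that $\PTN$ pays for not knowing the saturated positions. If they are known and discarded, the same proof works with $\psi=0$ for all $a<b$.

\section{Descent Directions}\label{sec:fail}
We prove failure by exhibiting feasible directions along which the objective decreases. We use the standard facts (\ref{eq:sieve}), (\ref{eq:conc}) and (\ref{eq:lind}) from the Appendix.

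\begin{IEEEproof}[Proof of Theorems \ref{thm:main}(ii) and \ref{thm:sharp}(ii)]
For an integer $\ell\ge0$, put
\[
H_\ell(x)=|x|^{2\ell+1}\big(1_{|x|>b}-1_{a\le|x|\le b}\big).
\]
Suppose that $\E H_\ell(G)>0$. Choose a smooth, compactly supported $H\le H_\ell$ with $\E H(G)>0$. By (\ref{eq:sieve}), the average $N^{-1}\sum_kH(X_k)$ is $O(K/\sqrt r)$-Lipschitz in $z$. By (\ref{eq:lind}), its mean is $\E H(G)+O(K/\sqrt r)$. So (\ref{eq:conc}) gives $\sum_kH_\ell(X_k)\ge cN$ with probability at least $1-e^{-cr/K^2}$.

Expanding the product shows that $|X|^{2\ell}X=\F\mu_\ell$, where $\|\mu_\ell\|_\TV\le\|\mu\|_\TV^{2\ell+1}\le r^{\ell+1/2}$. Along the feasible path $(\mu-t\mu_\ell,\,Z+t|X|^{2\ell}X)$, the penalty term has right derivative $-\lambda\sum_kH_\ell(X_k)\le-c\lambda N$ at $t=0$.

If $m(a,b)<0$, we may take $\ell=0$. Then $\mu_0=\mu$, and the TV term decreases as well. This proves Theorem \ref{thm:main}(ii). For any $b$, we have $\E H_\ell(G)>0$ when $\ell$ is large. The derivative of the objective is then at most $r^{\ell+1/2}-c\lambda N$, which proves Theorem \ref{thm:sharp}(ii).
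\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $M=\lfloor Br/\log r\rfloor$ with $B$ a large constant, and take
\[
T=\{(l/M,0):1\le l\le M\}\cup\{(0,\theta_i):M<i\le r\},
\]
where $1$ and the $\theta_i$ are rationally independent. No value occurs more than $2M$ times among the sums and differences. So for large $n$, $T$ is separated and $\nu(T)\le2M$.

Put $S(x)=\sum_{l\le M}z_le^{\jj2\pi lx/M}$ for $x\in\mathbb Z_M$. We recall why the Salem--Zygmund type bound $\E\max_x|S(x)|\gtrsim\sqrt{M\log M}$ holds (cf.\ \cite{SZ}). Replace $z_l$ by independent complex Gaussians $G_l=|G_l|z_l$. The $M$ values become independent Gaussians of variance $M$, for which the bound is clear. By the contraction principle, the terms with $|G_l|\le t$ contribute at most $t\,\E\max|S|$ to the expected maximum. By the subgaussian maximal inequality given the moduli, the other terms contribute $O\big((M\log M\cdot\E[|G|^2;|G|>t])^{1/2}\big)$. A large constant $t$ gives the bound.

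The maximum is $\sqrt M$-Lipschitz in $z$. So for large $B$, (\ref{eq:conc}) shows that with probability at least $1-r^{-c}$ there is an $x$ such that $A=S(x)/\sqrt r$ has $|A|\ge b+10$. For $k_1\equiv x\pmod M$ we have $X_k=A+X'_{k_2}$, where $X'$ comes from the other $r-M$ sources. For large $n$, the mean square of $X'$ over $k_2$ is at most $2$ for all phases. Thus $|X'_{k_2}|\le5$ for at least $23/25$ of these samples. Each such sample is saturated and lies within $30^\circ$ of $A$.

Let $\mu'$ have mass $M^{-1}\mathrm{sgn}(A)e^{-\jj2\pi lx/M}$ at $(l/M,0)$, so that $(\F\mu')_k=\mathrm{sgn}(A)1_{k_1\equiv x}$. Along $(\mu-t\mu',Z+t\F\mu')$, the TV norm has derivative $-|S(x)|/M<0$. The right derivative of the $\ell_1$ norm, divided by the number of indices with $k_1\equiv x$, is at most $-\frac{23}{25}\cdot\frac{\sqrt3}2+\frac2{25}<0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
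The program $\PTN$ undoes saturation up to the curve $m(a,b)=0$, under a condition on intermodulation products whose order cannot be improved. Our separation constant $C_0$ is not explicit, unlike that of \cite{VHA}, and we have not optimized the power of $K$. The results concern $\PTN$ itself rather than a semidefinite relaxation of it. We leave open the critical case $m(a,b)=0$, and the variant in which cut-off samples are passed to the program as zeros instead of being omitted.

\section{Appendix}
\subsection{Deterministic Certificate}
We use the large sieve inequality. If every square of side $1/n$ contains at most $M$ of the points $\xi_\alpha$, counted with multiplicity, then
\begin{equation}\label{eq:sieve}
\Big\|\sum_\alpha\beta_\alpha e_{\xi_\alpha}\Big\|^2\lesssim M|\beta|^2,\qquad\sum_\alpha|\wh y(\xi_\alpha)|^2\lesssim M\|y\|^2 .
\end{equation}
The first bound follows from Schur's test after majorizing $1_J$ by a smooth bump, and the second is its dual. We also use Bernstein's inequality $\|\nabla\wh y\|_\infty\lesssim n\|\wh y\|_\infty$.

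Let $h_0=1$, $h_1=(k_1/n)_k$ and $h_2=(k_2/n)_k$. For $\alpha=(i,p)$ put $\varphi_\alpha=h_pe_{f_i}$. Let $\V$ be the span of these $3r$ arrays and $P$ the orthogonal projection onto $\V$. Thus $Py=0$ means that $\wh y$ and $\nabla\wh y$ vanish on $T$.

Fix a smooth $\omega_*:\R^2\to[0,1]$ that is even in each variable, equals $1$ on $[-\frac14,\frac14]^2$ and is supported in $(-\frac13,\frac13)^2$. Put $\omega_k=\omega_*(k/n)$. Part (c) below is a version of the interpolation in \cite{CF}.

\begin{lem}[Proof in Section \ref{pf:det}]\label{lem:det}
If $C_0$ is large enough and $\Delta(T)\ge C_0/n$, then the following hold.

(a) Every $u=\sum\beta_\alpha\varphi_\alpha$ satisfies $\ip{\omega u}u\asymp\|u\|^2\asymp|\beta|^2$. Consequently $|u_k|\lesssim\sqrt r\|u\|$ on $\V$, and $\|Py\|^2\asymp\sum_\alpha|\ip y{\varphi_\alpha}|^2$ for all $y$.

(b) The operator $\Pi=(P\omega P|_\V)^{-1}P$ satisfies $\|\Pi y\|\lesssim\|Py\|$ and $\|\wh{\omega\Pi y}\|_\infty\lesssim\|\wh y\|_\infty$.

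(c) There is a linear map $z\mapsto u_z\in\V$ with $\|u_z\|\lesssim|z|$ such that, for unimodular $z_i$, the polynomial $Q_0=\wh{\omega u_z}$ satisfies $Q_0(f_i)=z_i$ and
\[
|Q_0(f)|\le1-c\min\{1,n^2\,\mathrm{dist}(f,T)^2\}.
\]
\end{lem}

\subsection{Random Certificate}\label{sec:rand}
Write $z_i=e^{\jj2\pi\Phi(g_i)}$, where $g$ is a standard Gaussian vector in $\R^r$ and $\Phi$ is the normal distribution function. The map $g\mapsto z$ is $O(1)$-Lipschitz, and random quantities are differentiated with respect to $g$. Let $F$ be a Lipschitz function of $g$ with values in a finite-dimensional normed space, let $g'$ be an independent copy of $g$, and let $q\ge2$. Pisier's inequality \cite{Pis} and its scalar consequence state that
\begin{equation}\label{eq:pis}
\|F-\E F\|_{L^q}\le\tfrac\pi2\|dF(g)[g']\|_{L^q},\qquad\|F-\E F\|_{L^q}\lesssim\sqrt q\,\|\nabla F\|_{L^q}\quad(F\text{ scalar}).
\end{equation}
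Gaussian concentration gives, for a real $1$-Lipschitz function $F$ of $z$,
\begin{equation}\label{eq:conc}
\mathbb P(F\le\E F-t)\le e^{-ct^2}.
\end{equation}
All $X_k$ have the same law. Replacing the phases one at a time by complex Gaussians (Lindeberg's argument) gives, for a fixed $H$ with bounded third derivatives,
\begin{equation}\label{eq:lind}
|\E H(X_k)-\E H(G)|\lesssim\sum_i|d_i|^3\le K/\sqrt r .
\end{equation}

For $L\ge1$, call a map $U$ from the phase vectors to $\V$ \emph{$L$-regular} if
\[
U(-z)=-U(z),\qquad\|U(z)-U(z')\|\le L|z-z'|/\sqrt r .
\]
Taking $z'=-z$ gives $\|U\|\le L$, and hence $|U_k|\lesssim L\sqrt r$. The signal $X$ is $O(K)$-regular.

The next lemma says that a nonlinear function of regular maps has a flat spectrum if it has no linear part. The one after it is a matrix counterpart. In both, $r\ge8$ and the implied constants are absolute.

\begin{lem}[Proof in Section \ref{pf:flat}]\label{lem:flat}
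Let $U^1,U^2$ be $L$-regular and $\Xi_k=(U^1_k,U^2_k)$. Let $H_k:\R^4\to\C$ be deterministic, odd and smooth, with derivatives of orders one to three bounded by $1$. Assume $|\E\nabla H_k(\Xi_k)|\le L\sqrt\kappa$ for all $k$, and put $R_k=H_k(\Xi_k)$. Then, for every deterministic $v$,
\begin{equation}\label{eq:weak}
\E|\ip Rv|^2\lesssim L^6\kappa\|v\|^2/r .
\end{equation}
Moreover, with probability at least $1-r^{-3}$,
\begin{equation}\label{eq:flat}
\sqrt r\,\|\wh R\|_\infty\lesssim L^3\sqrt{\kappa\log r}.
\end{equation}
\end{lem}

\begin{lem}[Proof in Section \ref{pf:mat}]\label{lem:mat}
Let $U$ be $L$-regular. Let $H_k:\C\to\R$ be deterministic and smooth, with first and second derivatives bounded by $1$. Put $D_k=H_k(U_k)$ and $y_k=\nabla H_k(U_k)\in\C$. If $\E\|P(h_ph_{p'}y)\|^2\le A^2$ for all $p,p'$, then with probability at least $1-r^{-3}$,
\[
\|P(D-\E D)P\|\lesssim LA+L^2\sqrt{\kappa\log r}.
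\]
\end{lem}

We now turn to the setting of Proposition \ref{prop}. Put
\[
L=C_1K,\qquad\eta=L^4\sqrt{\kappa\log r},
\]
where the large constant $C_1$ is chosen below. Implied constants may depend on $\psi$ and $O$, but not on $C_1$. The constant $c$ in (\ref{eq:cond}) is chosen last, so $\eta\le\Lambda\eta$ may be assumed as small as we wish. In particular, $r$ is large and $K/\sqrt r\le L\sqrt\kappa\le\eta$.

Choose a real, even, smooth $w$ with compact support in $O$ such that
\begin{equation}\label{eq:w}
\E w(G)=1,\qquad\E[w(G)GG^T]=I/2 .
\end{equation}
This is possible because $1,x_1^2,x_1x_2,x_2^2$ are even and linearly independent on $O$. The function $w$ may change sign. Integration by parts turns (\ref{eq:w}) into $\E\nabla^2w(G)=0$. By (\ref{eq:lind}), Lemma \ref{lem:flat} therefore applies to a constant multiple of $h_ph_{p'}\omega\nabla w(X)$. Summing (\ref{eq:weak}) over an orthonormal basis of $\V$ verifies the hypothesis of Lemma \ref{lem:mat} for $D=\omega w(X)$, with $A\lesssim L^3\sqrt\kappa$. Since $|\E w(X_k)-1|\lesssim\eta$, we obtain
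\begin{equation}\label{eq:gram}
\|P\omega(w(X)-1)P\|\lesssim\eta\qquad\text{with probability at least }1-r^{-3}.
\end{equation}

Next we replace a regular map by a bounded array supported where $X_k\in O$. Fix an odd, smooth, compactly supported $\tau:\C\to\C$ with $\tau(u)=u$ for $|u|\le1$. Let $U$ be $L$-regular with $\max_k\E|U_k|^2\le\epsilon^2$. Define the deterministic real $2\times2$ matrices
\[
A_k=\E[w(X_k)\nabla\tau(\omega_kU_k)],\quad B_k=\E[\tau(\omega_kU_k)\nabla w(X_k)^T],\quad S=\E[w(X_k)I+X_k\nabla w(X_k)^T].
\]
By (\ref{eq:lind}) and (\ref{eq:w}),
\begin{equation}\label{eq:ABS}
\|A_k-I\|+\|B_k\|+\|S-I\|\lesssim\epsilon+\eta .
\end{equation}
So there is a constant $\epsilon_0>0$ such that the left side is at most $1/2$ when $\epsilon\le\epsilon_0$. In that case define
\begin{equation}\label{eq:W}
W[U]_k=w(X_k)A_k^{-1}\big(\tau(\omega_kU_k)-B_kS^{-1}X_k\big),\qquad R[U]=\omega U-W[U].
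\end{equation}
Then $W[U]_k=0$ unless $X_k\in O$, and $|W[U]_k|\le C_2$ for a constant $C_2\ge1$.

Moreover, $R[U]_k$ is an odd function of $(X_k,U_k)$ whose derivatives of orders one to three are $O(1)$. Its mean derivatives in the two arguments are
\[
-A_k^{-1}(B_k-B_kS^{-1}S)=0\qquad\text{and}\qquad\omega_k(I-A_k^{-1}A_k)=0 .
\]
Hence $R[U]$ satisfies (\ref{eq:weak}) and (\ref{eq:flat}). So does $\psi(X)$, by (\ref{eq:lind}). The functional $y\mapsto(\Pi y)_k$ has norm $O(\sqrt r)$, so
\begin{equation}\label{eq:point}
\E|(\Pi R[U])_k|^2+\E|(\Pi\psi(X))_k|^2\lesssim L^6\kappa .
\end{equation}

Call $U$ \emph{small} if it is $L$-regular and $\max_k\E|U_k|^2\le C_3L^6\kappa$. A small map has $\epsilon\lesssim\eta$, so (\ref{eq:W}) is defined. The following lemma takes the place of independence between golfing steps.

\begin{lem}[Proof in Section \ref{pf:step}]\label{lem:step}
Let $C_3$ and then $C_1$ be large enough, and let $\eta$ be small enough. For every small $U$ there is a small $U^+$ such that $\Pi R[U]=\frac12U^+$ with probability at least $1-2r^{-3}$.
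\end{lem}

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}
The linear functional $z\mapsto(u_z)_k$ has norm $O(\sqrt r)$, so $\E|(u_z)_k|^2\lesssim r$. Thus, for a large constant $C_4$, the map $U_0=u_z/(C_4\sqrt r)$ is $1$-regular and has $\epsilon\le\epsilon_0$. Put
\[
t_0=C_4/\Lambda,\qquad t_s=2^{1-s}/(12C_2)\quad(s\ge1).
\]
The lower bound in (\ref{eq:cond}) ensures $t_0\le t_1$, and so $C_2\sum_{s\ge0}t_s\le1/4$. The array $V=t_0\omega U_0$ satisfies $\lambda N\wh V=Q_0$.

Define
\[
E_0=t_0R[U_0]-\psi(X),\qquad U_1=t_1^{-1}\Pi E_0 .
\]
The map $U_1$ is $O(K)$-regular. By (\ref{eq:point}), it is small when $C_3$ and $C_1$ are large. Define $U_{s+1}=U_s^+$ for $s\ge1$, and let
\[
E_s=V-\psi(X)-\sum_{l=0}^st_lW[U_l]=E_0+\sum_{l=1}^st_l\big(R[U_l]-\omega U_l\big).
\]
Take $s=\lceil\log_2r\rceil$. Outside an event of probability $O(r^{-3}\log r)\le r^{-2}$, the following all hold:
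\begin{itemize}
\item the bound (\ref{eq:gram});
\item the bound (\ref{eq:flat}) for $\psi(X)$ and for $R[U_0],\dots,R[U_s]$;
\item the identities $U_{l+1}=2\Pi R[U_l]$ for $1\le l\le s$.
\end{itemize}
Since $\Pi(\omega u)=u$ on $\V$, induction gives $\Pi E_l=t_{l+1}U_{l+1}$ for $l\le s$. Hence
\[
\|PE_s\|=\|P\omega\Pi E_s\|\le t_{s+1}L\le L/r .
\]
By Lemma \ref{lem:det}(b), the arrays $\omega U_l$ with $1\le l\le s$ inherit the bound (\ref{eq:flat}). Summing the geometric weights gives $\sqrt r\|\wh{E_s}\|_\infty\lesssim\eta$.

By (\ref{eq:gram}) and Lemma \ref{lem:det}(a), $P\omega w(X)P$ has an inverse of norm $O(1)$ on $\V$. In particular, no nonzero element of $\V$ vanishes on $\{k:X_k\in O\}$, which proves the linear independence. Let $u\in\V$ solve $P(\omega w(X)u)=PE_s$. Then $\max_k|u_k|\lesssim\sqrt r\|u\|\lesssim L/\sqrt r\le\eta$. Therefore
\[
\Theta=\lambda\Big(\psi(X)+\sum_{l=0}^st_lW[U_l]+\omega w(X)u\Big)
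\]
satisfies (\ref{eq:Theta}). The array $E=V-\Theta/\lambda=E_s-\omega w(X)u$ has $PE=0$ and $\sqrt r\|\wh E\|_\infty\lesssim\eta$. So $Q_0-Q=\Lambda\sqrt r\,\wh E$ vanishes on $T$ together with its gradient, and two applications of Bernstein's inequality give
\[
|Q(f)-Q_0(f)|\lesssim\Lambda\eta\min\{1,n^2\,\mathrm{dist}(f,T)^2\}.
\]
For small $\Lambda\eta$, Lemma \ref{lem:det}(c) yields (\ref{eq:Q}).\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:det}}\label{pf:det}
By Poisson summation, $|\wh{\omega h}(f)|\lesssim(1+n|f|)^{-3}$ for each fixed monomial $h$ in $k/n$. If $f_i$ is a point of $T$ nearest to $f$, then separation gives
\begin{equation}\label{eq:tail}
\sum_{l\ne i}(1+n|f-f_l|)^{-3}\lesssim C_0^{-3}.
\end{equation}
Consider the Hermitian matrix $\mathsf G=(\ip{\omega\varphi_{\alpha'}}{\varphi_\alpha})_{\alpha,\alpha'}$. Its $3\times3$ diagonal blocks are diagonal by the symmetry of $\omega$, and their diagonal entries are of order one because $n\ge2C_0$ is large. By (\ref{eq:tail}), the other entries have absolute row sums $O(C_0^{-3})$. So $\mathsf G$ is positive definite, and its inverse is bounded on both $\ell_2$ and $\ell_\infty$. Together with $\omega\le1$ and (\ref{eq:sieve}), this proves (a) and the first bound in (b).

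The coefficient vector of $\Pi y$ is $\mathsf G^{-1}(\ip y{\varphi_\alpha})_\alpha$. Its entries are $O(\|\wh y\|_\infty)$ by Bernstein's inequality. Now (\ref{eq:tail}) gives the second bound in (b).

For (c), define $u_z$ by $\ip{\omega u_z}{\varphi_{(i,p)}}=z_i1_{p=0}$. Then $Q_0(f_i)=z_i$ and $\nabla Q_0(f_i)=0$, and the coefficients of $u_z$ are $z_i1_{p=0}/\wh\omega(0)+O(C_0^{-3})$. Let $\mathcal K=\wh\omega/\wh\omega(0)$. On the set of points nearest to $f_i$, the difference $Q_0(f)-z_i\mathcal K(f-f_i)$ is $O(C_0^{-3})$, and its second derivatives are $O(n^2C_0^{-3})$. It vanishes at $f_i$ with its gradient, so it is $O(C_0^{-3}\min\{1,n^2|f-f_i|^2\})$. Finally,
\[
1-|\mathcal K(f)|^2=\frac{\sum_{k,k'}\omega_k\omega_{k'}\big(1-\cos2\pi f^T(k-k')\big)}{(\sum_k\omega_k)^2}\gtrsim\min\{1,n^2|f|^2\},
\]
as one sees by keeping only $k,k'\in[-n/4,n/4]^2$, which leaves a Dirichlet kernel. A large $C_0$ gives (c).\hfill$\blacksquare$

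\section{Proof of Lemma \ref{lem:flat}}\label{pf:flat}
We may assume that the $H_k$ are real. Let $D$ be one of the four arrays $(\partial_jH_k(\Xi_k))_k$. We first show that, for deterministic $v$,
\begin{equation}\label{eq:D}
\E\|P(vD)\|^2\lesssim L^4\kappa\|v\|^2 .
\end{equation}
The mean contributes $\|P(v\,\E D)\|^2\le L^2\kappa\|v\|^2$. The differential of $D$ is a sum over $U\in\{U^1,U^2\}$ of terms $y\,dU+\bar y\,\overline{dU}$. Each array $y$ has bounded entries, is odd in $z$, and is $O(L/\sqrt r)$-Lipschitz in the norm $\|\cdot\|$. In a unit direction, $dU=\sum\beta_\alpha\varphi_\alpha$ with $|\beta|\lesssim L/\sqrt r$. By Cauchy--Schwarz,
\[
\sum_\alpha|\nabla\ip{vD}{\varphi_\alpha}|^2\lesssim\frac{L^2}r\sum_{y,p,p'}\sum_{i,l}\Big(\big|\wh{vyh_ph_{p'}}(f_i-f_l)\big|^2+\big|\wh{v\bar yh_ph_{p'}}(f_i+f_l)\big|^2\Big).
\]
By (\ref{eq:sieve}), the sums $f_i+f_l$ and the differences with $i\ne l$ contribute $O(\nu(T)\|v\|^2)$ to the inner sum. The remaining terms equal $r|\ip{vyh_ph_{p'}}1|^2$. This inner product is odd in $z$, hence centred, and it is $O(L\|v\|/\sqrt r)$-Lipschitz. By (\ref{eq:pis}), these terms have mean $O(L^2\|v\|^2)$. A second use of (\ref{eq:pis}) gives
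\[
\sum_\alpha\mathrm{Var}\ip{vD}{\varphi_\alpha}\lesssim\frac{L^2}r\big(\nu(T)+L^2\big)\|v\|^2,
\]
which proves (\ref{eq:D}).

The differential of $R$ is a sum of four terms of the form $D\,\mathrm{Re}\,dU$ or $D\,\mathrm{Im}\,dU$, with $dU\in\V$. Hence
\begin{equation}\label{eq:grad}
|\nabla\ip Rv|\lesssim\frac L{\sqrt r}\Upsilon(v),\qquad\Upsilon(v)=\sum_D\big(\|P(vD)\|+\|P(\bar vD)\|\big).
\end{equation}
Since $R$ is odd, $\ip Rv$ is centred. Thus (\ref{eq:pis}), (\ref{eq:D}) and (\ref{eq:grad}) give (\ref{eq:weak}).

By Bernstein's inequality, it suffices to prove (\ref{eq:flat}) on a grid $\mathcal G$ of spacing $c/n$. A plain union bound would cost $\log N$, which can be much larger than $\log r$, so we argue as follows. Put $\Upsilon_f=\Upsilon(e_f)$ and $q=\log r$. Each $\Upsilon_f$ is $O(L/\sqrt r)$-Lipschitz. Applying (\ref{eq:sieve}) for each of the $3r$ arrays $\varphi_\alpha$ gives, for every $z$,
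\[
\sum_{f\in\mathcal G}\Upsilon_f^2\lesssim r .
\]
By (\ref{eq:D}), we can take $\theta=CL^2\sqrt\kappa$ with $C\ge1$ and $\E\Upsilon_f^2\le\theta^2/2$. The variable $F=(\Upsilon_f-\theta)_+$ vanishes with probability at least $1/2$. So $\E F\le2^{-1/2}\|F\|_{L^q}$, and $\|F\|_{L^q}\lesssim\|F-\E F\|_{L^q}$. Its gradient vanishes almost everywhere on $\{\Upsilon_f\le\theta\}$. Since $q/r\le\kappa$, (\ref{eq:pis}) gives
\[
\E F^q\le\big(CL\sqrt{q/r}\big)^q\,\mathbb P(\Upsilon_f>\theta)\le(C\theta)^q\,\E\Upsilon_f^2/\theta^2 .
\]
Now $\Upsilon_f^q\le(2\theta)^{q-2}\Upsilon_f^2+(2F)^q$ and $\theta^2\ge1/r$, so $\sum_{f\in\mathcal G}\E\Upsilon_f^q\le r^2(C\theta)^q$. By (\ref{eq:pis}) and (\ref{eq:grad}),
\[
\sum_{f\in\mathcal G}\E\big|\sqrt r\,\wh R(f)\big|^q\le r^2\big(CL\theta\sqrt q\big)^q .
\]
Markov's inequality at the level $e^5CL\theta\sqrt q$ proves (\ref{eq:flat}).\hfill$\blacksquare$

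\section{Proof of Lemma \ref{lem:mat}}\label{pf:mat}
For an array $v$, let $\mathsf M(v)=(\ip{v\varphi_{\alpha'}}{\varphi_\alpha})_{\alpha,\alpha'}$. Then $\mathsf M(\bar v)=\mathsf M(v)^*$, and Lemma \ref{lem:det}(a) gives $\|PvP\|\asymp\|\mathsf M(v)\|\lesssim\max_k|v_k|$.

Apply (\ref{eq:pis}) to $\mathsf M(D)$ in the operator norm, with $q=\log r$. We have $dD=\mathrm{Re}(\bar y\,dU)$. Given $g$, the coefficients of $dU[g']$ form a centred Gaussian vector in $\R^{6r}$ with covariance at most $C(L^2/r)I$. We add an independent Gaussian vector to make the covariance equal to this bound. By Jensen's inequality, the $L^q$ norm does not decrease. The triangle inequality then gives
\begin{equation}\label{eq:series}
\|\mathsf M(D-\E D)\|_{L^q}\lesssim\frac L{\sqrt r}\max_{p'}\Big\|\sum_{l=1}^r\xi_l\Gamma_l\Big\|_{L^q},\qquad\Gamma_l=\mathsf M(\bar yh_{p'}e_{f_l}),
\end{equation}
where $\xi$ is a standard real Gaussian vector independent of $g$.

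Let $I_l$ be the projection onto the three rows $(l,p)$. The entry of $\sum_l\xi_lI_l\Gamma_l$ in row $(l,p)$ and column $\alpha'$ is $\xi_l\ip{\varphi_{\alpha'}}{h_ph_{p'}y}$. So its Frobenius norm is $O\big(|\xi|\sum_p\|P(h_ph_{p'}y)\|\big)$. The last sum has mean $O(A)$ and is $O(L/\sqrt r)$-Lipschitz. By (\ref{eq:pis}), this part of the series has $L^q$ norm $O(\sqrt r(A+L\sqrt\kappa))$.

It remains to treat $\Gamma_l'=(I-I_l)\Gamma_l$. For a unit vector $\beta$ and $u=\sum\beta_\alpha\varphi_\alpha$, (\ref{eq:sieve}) gives
\begin{align*}
\sum_l|\Gamma'_l\beta|^2&=\sum_p\sum_{i\ne l}\big|\wh{\bar yh_ph_{p'}u}(f_i-f_l)\big|^2\lesssim\nu(T),\\
\sum_l|\Gamma_l^*\beta|^2&=\sum_p\sum_{i,l}\big|\wh{yh_ph_{p'}u}(f_i+f_l)\big|^2\lesssim\nu(T).
\end{align*}
Also $\sum_l|\Gamma_l^*I_l\beta|^2\lesssim1$, because $\|\Gamma_l\|\lesssim1$. Hence
\[
\varsigma^2:=\max\Big\{\Big\|\sum_l(\Gamma'_l)^*\Gamma'_l\Big\|,\Big\|\sum_l\Gamma'_l(\Gamma'_l)^*\Big\|\Big\}\lesssim\nu(T).
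\]
Given $g$, the bound for matrix Gaussian series \cite{Tropp} states that $\mathbb P(\|\sum_l\xi_l\Gamma'_l\|\ge t)\le6re^{-t^2/(2\varsigma^2)}$. So this part has $L^q$ norm $O(\sqrt{\nu(T)\log r})$. Insert both estimates in (\ref{eq:series}) and apply Markov's inequality.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:step}}\label{pf:step}
Fix an even smooth $\chi:\C\to[0,1]$ that vanishes for $|u|\le1/2$ and equals $1$ for $|u|\ge1$. Since $\chi(u)+|\nabla\chi(u)|^2\lesssim|u|^2$, we have $\E\chi(U_k)\lesssim L^6\kappa$, and Lemma \ref{lem:mat} applies with $A\lesssim L^3\sqrt\kappa$. So
\begin{equation}\label{eq:chi}
\|P\chi(U)P\|\lesssim\eta
\end{equation}
with probability at least $1-r^{-3}$. Let $\mathcal E$ be the set of phase vectors for which (\ref{eq:gram}) and (\ref{eq:chi}) hold. Then $\mathcal E=-\mathcal E$ and $\mathbb P(\mathcal E)\ge1-2r^{-3}$.

Take $z,z'\in\mathcal E$, and mark values at $z'$ by primes. Write $R=R[U]$ and $\rho(u)=u-\tau(u)$. By (\ref{eq:ABS}), $W[U]_k$ differs from $w(X_k)\tau(\omega_kU_k)$ by an $O(\eta)$-Lipschitz function of $(X_k,U_k)$. Therefore, up to an array of norm $O(\eta L|z-z'|/\sqrt r)$, the difference $R-R'$ equals
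\[
\omega(1-w(X))(U-U')+w(X)\big(\rho(\omega U)-\rho(\omega U')\big)-\big(w(X)-w(X')\big)\tau(\omega U').
\]
By (\ref{eq:gram}), the projection of the first term onto $\V$ has norm $O(\eta\|U-U'\|)$. Since $\rho$ is Lipschitz and vanishes on the unit disc,
\[
|\rho(\omega_kU_k)-\rho(\omega_kU'_k)|^2\lesssim\big(\chi(U_k)+\chi(U'_k)\big)|U_k-U'_k|^2 .
\]
As $U-U'\in\V$, (\ref{eq:chi}) bounds the norm of the second term by $O(\sqrt\eta\|U-U'\|)$. Since $\tau$ is bounded, the third term has norm $O(\|X-X'\|)=O(K|z-z'|/\sqrt r)$, with no factor $L$. Altogether,
\[
2\|\Pi R-\Pi R'\|\le C(\sqrt\eta\,L+K)\frac{|z-z'|}{\sqrt r}\le L\frac{|z-z'|}{\sqrt r}
\]
once $C_1\ge2C$ and $\eta$ is small.

By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $F:\C^r\to\V$ be such an extension of $2\Pi R|_{\mathcal E}$, and put $U^+(z)=(F(z)-F(-z))/2$. This map is $L$-regular. It agrees with $2\Pi R$ on $\mathcal E$, because $R$ is odd and $\mathcal E$ is symmetric. Using (\ref{eq:point}) on $\mathcal E$ and $|U^+_k|\lesssim L\sqrt r$ elsewhere, we get
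\[
\E|U^+_k|^2\lesssim L^6\kappa+L^2r^{-2}\lesssim L^6\kappa .
\]
The constant in this last bound does not depend on $C_3$. So $U^+$ is small when $C_3$ is large enough.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{pf:cor}
For small $c$, each $f_i$ has conditional density at most $2$ given its predecessors. Every square of side $1/n$ lies in one of $N$ fixed squares of side $2/n$. Fix one of these. By separation, it contains at most four of the points $2f_i$, and each new $f_i$ creates at most four sums and differences with its predecessors inside it. The conditional probability that it creates any is at most $24r/N$. So the probability that this happens at $s$ or more steps is at most
\[
\binom rs\Big(\frac{24r}N\Big)^s\le\Big(\frac{24er^2}{Ns}\Big)^s .
\]
Take $s=\lceil C(r^2/N+\log r)\rceil$. The bound is at most $e^{-s}$, and it is at most $N^{-s/2}$ if $r<N^{1/4}$. Treating $r\ge N^{1/4}$ and $r<N^{1/4}$ separately, we see that it is at most $N^{-3}$. A union bound gives $\kappa\lesssim r/N+(\log r)/r$ with probability at least $1-r^{-2}$. Now apply Theorem \ref{thm:main}(i) with $\Lambda=C$.\hfill$\blacksquare$

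\end{document}
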